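# Hyers–Ulam Stability of Cone-Convex and Strongly Cone-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Hyers–Ulam theorem, an approximately convex real function on an open convex subset of $\mathbb R^n$ is uniformly close to a convex function. We determine when this is true for functions with values in $\mathbb R^p$, ordered by a closed, pointed, solid convex cone $D$. It is true if and only if $D$ is simplicial, or $n=1$ and $D$ is polyhedral. In every other case, some continuous approximately $D$-convex function is at infinite distance from all $D$-convex functions. In the second part we consider bounded functions that are strongly $D$-convex of order $k\ge2$ up to an error $\varepsilon$, and we put $\kappa=\min\{k,4\}$. Away from the boundary of the domain, their distance to the $D$-convex functions is $O(\varepsilon^{2/\kappa})$ in the mean, and also in the uniform norm when the Jacobian is Lipschitz. For $n=1$ the uniform distance is $O(\varepsilon^{(\kappa+2)/(3\kappa)})$ without any smoothness. These exponents are optimal for every semialgebraic cone that is not polyhedral.

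*Keywords:* Cone-convexity, higher order strong convexity, approximate convexity, Hyers–Ulam stability, scalarization, simplicial cone

*2020 Mathematics Subject Classification:* 26B25, 39B82, 52A41, 90C29

## 1. Introduction and preliminaries

Hyers and Ulam [6] proved the following stability property of convexity. Throughout, $C$ is a nonempty open convex subset of $\mathbb R^n$, the norm $\|\cdot\|$ is Euclidean, and
$$\Delta f(x,y,t)=tf(x)+(1-t)f(y)-f(tx+(1-t)y).$$

**Theorem 1.1** ([6]). *There is a constant $\gamma_n$ with the following property. If $u:C\to\mathbb R$ satisfies $\Delta u(x,y,t)\ge-\varepsilon$ for all $x,y\in C$ and $t\in[0,1]$, then $|u-\tilde u|\le\gamma_n\varepsilon$ on $C$ for some convex function $\tilde u$.*

The best constants were found by Dilworth, Howard and Roberts [4]. Casini and Papini [3] showed that the theorem fails on infinite-dimensional domains, and Merentes and Nikodem [7] gave a version for strongly convex real functions.

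Let $D\subset\mathbb R^p$ be a closed, pointed and solid convex cone, and write $z\le_Dz'$ when $z'-z\in D$. The cone is *polyhedral* if it is finitely generated, and *simplicial* if it is generated by a basis. Gutiérrez, Jiménez and Novo [5] defined strong convexity of order $k$ with respect to such a cone, instead of component by component. We fix $e\in\operatorname{int}D$ and allow an error in their definition.

**Definition 1.2.** Let $\varepsilon\ge0$ and $2\le k<\infty$. We write $f\in\mathrm{ACo}(k,\varepsilon,C)$ if $f:C\to\mathbb R^p$ satisfies
$$\Delta f(x,y,t)\ge_D\big(t(1-t)\|x-y\|^k-\varepsilon\big)e\qquad\forall x,y\in C,\ t\in[0,1].$$
A function on a convex set is *$\varepsilon$-$D$-convex* if $\Delta f\ge_D-\varepsilon e$. The class of these functions on $C$ is denoted by $\mathrm{ACo}(\infty,\varepsilon,C)$.

For $\varepsilon=0$ we recover strong $D$-convexity of order $k$ with constant $e$ [5, Definition 2.1] and ordinary $D$-convexity.

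We denote by $D^+$ the positive polar cone and abbreviate $\langle\lambda,z\rangle$ to $\lambda z$. The set
$$E=\{\lambda\in D^+:\lambda e=1\}$$
is a compact base of $D^+$. A vector $z$ belongs to $D$ (resp. $\operatorname{int}D$) if and only if $\lambda z\ge0$ (resp. $\lambda z>0$) for all $\lambda\in E$. For a convex set $Z$ we put
$$\rho(f,Z)=\inf\Big\{\sup_Z\|f-g\|:\ g\text{ is }D\text{-convex on }Z\Big\}.$$
We write $a_+=\max\{a,0\}$. The letters $K$ and $c$ denote positive constants that may change from line to line.

If $f$ is $\varepsilon$-$D$-convex, then each scalarization $\lambda f$, $\lambda\in E$, is within $\gamma_n\varepsilon$ of a convex function. The question is whether such convex functions can be chosen to depend linearly on $\lambda$, with an error still proportional to $\varepsilon$. Cardinali, Nikodem and Papalini [2] obtained a stability theorem for cone-convexity in the class of set-valued maps, which does not provide a single-valued approximant.

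In this work we answer the question for every $n$ and every $D$. Where linear stability fails, Hölder estimates take its place for bounded functions, and the order of strong convexity governs their exponents.

The paper is arranged in three further sections. Section 2 states the characterization and proves its positive part. Section 3 gives two counterexamples and completes the proof. Section 4 establishes the Hölder estimates and their optimality for nonpolyhedral semialgebraic cones.

## 2. Stability and the ordering cone

**Theorem 2.1.** *Let $2\le k\le\infty$. The following statements are equivalent:*

(a) *There is $K$ such that $\rho(f,C)\le K\varepsilon$ for every $\varepsilon>0$ and every $\varepsilon$-$D$-convex $f:C\to\mathbb R^p$.*

(b) *$\rho(f,C)<\infty$ for every continuous $f\in\mathrm{ACo}(k,1,C)$.*

(c) *$D$ is simplicial, or $n=1$ and $D$ is polyhedral.*

Clearly (a) implies (b). Here we show that (c) implies (a).

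**Lemma 2.2.** *Let $\lambda_1,\dots,\lambda_p\in E$ be linearly independent. There is $K$ such that every $\varepsilon$-$D$-convex function $f$ on $C$ is within $K\varepsilon$ of a function $\tilde f$ for which $\lambda_1\tilde f,\dots,\lambda_p\tilde f$ are convex. In particular, (a) holds if $D$ is simplicial.*

**Proof.** Apply Theorem 1.1 to each coordinate $\lambda_jf$. If $D$ is simplicial, take the generators of $D^+$ as the $\lambda_j$. □

**Proposition 2.3.** *If $n=1$ and $D$ is polyhedral, then (a) holds.*

**Proof.** Triangulate $D^+$ into simplicial cones, with generators $\lambda_1,\dots,\lambda_m\in E$. The coordinates in these cones define continuous piecewise linear functions $\pi_j:D^+\to\mathbb R_+$ such that
$$\lambda=\sum_j\pi_j(\lambda)\lambda_j\qquad\forall\lambda\in D^+.$$
Let $h_l$ be linear forms defining the walls of the triangulation. Then $\pi_j+A\sum_l|h_l|$ is convex for large $A$. Hence, for some $L$, each $\pi_j$ is the difference of two convex $L$-Lipschitz functions on $D^+$ that vanish at $0$.

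Fix $t_0<\dots<t_{N+1}$ in $C$, and auxiliary real numbers $t_{-1}<t_0$ and $t_{N+2}>t_{N+1}$. Put $l_i=t_{i+1}-t_i$. The jump of slope of a sequence $r=(r_i)$ is
$$[r]_i=\frac{r_{i+1}-r_i}{l_i}-\frac{r_i-r_{i-1}}{l_{i-1}}
=\Big(\frac1{l_{i-1}}+\frac1{l_i}\Big)\big(\theta_ir_{i-1}+(1-\theta_i)r_{i+1}-r_i\big),\tag{1}$$
where $\theta_i=l_i/(l_{i-1}+l_i)$. We identify a function with the sequence of its values at the nodes. The piecewise affine interpolant of $(r_0,\dots,r_{N+1})$ is $D$-convex if and only if $r$ belongs to the polyhedral cone
$$\mathcal K=\{r:[r]_i\in D,\ 1\le i\le N\}.$$

By duality, the distance from $f$ to $\mathcal K$ in the maximum norm is the largest value of $-\sum_i\nu_if(t_i)$ over all $\nu\in\mathcal K^+$ with $\sum_i\|\nu_i\|\le1$. Take such a $\nu$. By Farkas' lemma there are $\Phi_1,\dots,\Phi_N\in D^+$ with
$$\sum_{i=0}^{N+1}\nu_ir_i=\sum_{i=1}^N\Phi_i[r]_i\qquad\forall r.$$
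Set $\Phi_i=0$ for the remaining indices. Summation by parts gives $\nu_i=[\Phi]_i$ for $0\le i\le N+1$.

Let $\pi$ be convex and $L$-Lipschitz on $D^+$, with $\pi(0)=0$. By (1), $[\pi(\Phi)]_i\ge-L\|\nu_i\|$. The numbers $[\pi(\Phi)]_i$, $0\le i\le N+1$, add up to zero, so the sum of their absolute values is at most $2L$. Therefore
$$\sum_{i=0}^{N+1}\big|[\pi_j(\Phi)]_i\big|\le4L,\qquad j=1,\dots,m.$$
Choose convex functions $u_j$ with $|\lambda_jf-u_j|\le\gamma_1\varepsilon$. Since $\pi_j(\Phi_i)[u_j]_i\ge0$, another summation by parts yields
$$\sum_i\nu_if(t_i)=\sum_{j}\sum_{i=1}^N\pi_j(\Phi_i)[\lambda_jf]_i
\ge\sum_j\sum_{i=0}^{N+1}[\pi_j(\Phi)]_i\,(\lambda_jf-u_j)(t_i)\ge-K\varepsilon,$$
with $K=4mL\gamma_1$. This constant does not depend on the nodes.

Thus, in the compact product space $\{g:\|g(t)-f(t)\|\le K\varepsilon\ \forall t\in C\}$, any finitely many of the closed conditions $\Delta g(x,y,t)\in D$ can be satisfied. By compactness all of them can be satisfied at once. □

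The estimate for $[\pi(\Phi)]$ is a discrete form of a known argument, which shows that truncation preserves functions whose second derivative is a measure (see Savaré [8]).

## 3. Counterexamples

We begin with nonpolyhedral cones. Call $\bar\lambda\in E$ a *farthest point* if it maximizes $\|\cdot-z\|$ on $E$ for some $z\in\mathbb R^p$. The following lemma uses the classical argument behind Straszewicz's theorem.

**Lemma 3.1.** (i) *If $\bar\lambda$ is a farthest point, there is $d\in D$ such that*
$$\bar\lambda d=0\quad\text{and}\quad\lambda d\ge\|\lambda-\bar\lambda\|^2\quad\forall\lambda\in E.\tag{2}$$
(ii) *If $D$ is not polyhedral, there are infinitely many farthest points.*

**Proof.** (i) Expanding $\|\lambda-z\|^2\le\|\bar\lambda-z\|^2$ gives $2\langle\lambda-\bar\lambda,z-\bar\lambda\rangle\ge\|\lambda-\bar\lambda\|^2$. Take $d=2(z-\bar\lambda)-2\langle\bar\lambda,z-\bar\lambda\rangle e$.

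(ii) Otherwise the convex hull $P$ of the farthest points is a polytope, so $P\ne E$. Choose $v$ with $\max_{\lambda\in E}\lambda v>\max_{\lambda\in P}\lambda v$. For large $t$, a point of $E$ farthest from $-tv$ lies outside $P$, which is a contradiction. □

**Proposition 3.2.** *Suppose that $D$ is not polyhedral. There is $c>0$ such that, for every integer $m\ge2$, some continuous $4$-$D$-convex function $f$ on $I=[0,m+1]$ satisfies $\rho(f,I)\ge cm^2$.*

**Proof.** By Lemma 3.1 and the compactness of $E$, there are distinct farthest points $\lambda_1,\dots,\lambda_m$ with $\|\lambda_i-\lambda_1\|\le m^{-2}$. Let $d_1,\dots,d_m$ be the corresponding vectors in (2). Then $d_i+d_{i+1}\in\operatorname{int}D$, so we can choose $A>0$ with $2A(d_i+d_{i+1})\ge_D(m+1)^2e$ for all $i<m$. Define
$$f(s)=-s^2e+A\sum_{i=1}^m|s-i|\,d_i .$$

Let $a<b$ in $I$ and $s=ta+(1-t)b$. The first term of $f$ contributes $-(s-a)(b-s)e$ to $\Delta f(a,b,t)$, and the other terms contribute elements of $D$. If $b-a\le4$, it follows that $\Delta f\ge_D-4e$.

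If $b-a>4$, the interval $[a+1,b-1]$ contains two consecutive integers. For either of them,
$$\Delta|\cdot-i|\,(a,b,t)=\frac{2(\min\{s,i\}-a)(b-\max\{s,i\})}{b-a}\ge\frac{2(s-a)(b-s)}{(m+1)^2}.$$
By the choice of $A$, $\Delta f\ge_D0$ in this case. So $f$ is $4$-$D$-convex.

Let $g$ be $D$-convex, $r=g-f$ and $\delta=\sup_I\|r\|$. We have $f(i-1)-2f(i)+f(i+1)=-2e+2Ad_i$ and $\lambda_id_i=0$. Hence
$$\lambda_i\big(r(i-1)-2r(i)+r(i+1)\big)\ge2,\qquad i=1,\dots,m.$$
Suppose that $\delta\le m^2/4$. Then $u=\lambda_1r$ satisfies $u(i-1)-2u(i)+u(i+1)\ge1$. Multiplying by $i(m+1-i)$ and adding, we obtain
$$\frac{m^3}6\le m\big(u(0)+u(m+1)\big)-2\sum_{i=1}^mu(i)\le4m\|\lambda_1\|\delta .$$
As $E$ is bounded, $\delta\ge cm^2$ in all cases. □

For polyhedral cones, Proposition 2.3 shows that a second variable is needed. We first isolate the relevant property of the cone.

**Lemma 3.3.** *Let $D$ be polyhedral and not simplicial. There exist $d',d''\in D$ and $v,\mu,\lambda',\lambda''\in\mathbb R^p$ such that*
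$$d'+d''\pm v\in D,\qquad\lambda'\pm\mu\in D^+,\qquad\lambda''\pm\mu\in D^+,$$
$$\mu v=1,\qquad\mu d'=\mu d''=\lambda'd'=\lambda''d''=0.$$

**Proof.** For $d\in D$, let $L(d)$ be the linear span of the smallest face of $D$ containing $d$. We claim that $L(d'+d'')\neq L(d')+L(d'')$ for some $d',d''\in D$.

The cone has more than $p$ extreme rays. Take a minimal linearly dependent set of generators of distinct extreme rays. After multiplication by positive numbers, their relation reads $\sum_{i\in I}r_i=\sum_{j\in J}r_j$, with $I$ and $J$ disjoint. Both sets are nonempty because $D$ is pointed, and $|J|\ge2$ because the rays are extreme.

If the claim were false, applying $L$ to this relation would give $\operatorname{span}\{r_i:i\in I\}=\operatorname{span}\{r_j:j\in J\}$. Then $I\cup\{j\}$ would index a dependent set for each $j\in J$, against minimality. This proves the claim.

The space $L(d'+d'')$ contains $L(d')+L(d'')$. Choose $v$ in the former and outside the latter, so small that $d'+d''\pm v\in D$. Choose $\mu$ vanishing on $L(d')+L(d'')$ with $\mu v=1$.

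Faces of a polyhedral cone are exposed. So some $\lambda'\in D^+$ vanishes on the smallest face containing $d'$ and is positive on the extreme rays outside that face. After multiplying $\lambda'$ by a large number, $\lambda'\pm\mu\in D^+$. The choice of $\lambda''$ is the same. □

The next construction is modelled on Peano's example of unequal mixed partial derivatives. An exactly $D$-convex function close to $f$ would have one mixed difference with two different values.

**Proposition 3.4.** *Let $D$ be polyhedral and not simplicial. There are $K,c>0$ such that, for every large $R$, some continuous $K$-$D$-convex function $f$ on the disc $Z=\{(x,y):x^2+y^2\le R^2\}$ satisfies $\rho(f,Z)\ge cR$.*

**Proof.** Let $R\ge8$ and $s(t)=\max\{-1,\min\{1,t\}\}$. Let $S$ be the convex function with $S'=s$ and $S(0)=0$. Put
$$u(x,y)=x\,s(y)-y\,s(x),$$
and consider the convex functions
$$a_\pm(x,y)=\frac R4\Big(x-4+\frac{|y\pm1|}R\Big)_+^2,\qquad b_\pm(x,y)=\frac{R^2}2\,S\Big(x\pm\frac y{R^2}\Big).$$
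We have $|y+1|-|y-1|=2s(y)$. So the mean value theorem gives, on $Z$,
$$a_+-a_-=s(y)(x-4+\xi)_+,\qquad b_+-b_-=y\,s(x+\xi'),$$
where $0\le\xi\le2$ and $|\xi'|\le|y|/R^2$. Therefore
$$|a_+-a_--x_+s(y)|\le4,\qquad|b_+-b_--y\,s(x)|\le1.$$
It follows that the convex functions
$$V_1=a_+(x,y)+a_-(-x,y)+b_-(x,y),\qquad V_2=a_-(x,y)+a_+(-x,y)+b_+(x,y)$$
satisfy $|V_1-V_2-u|\le9$ on $Z$.

Define $P=V_1+V_2$ and $Q(x,y)=P(y,x)$. Since $u(y,x)=-u(x,y)$, each of the four functions $P\pm u$, $Q\pm u$ is within $9$ of a convex function. On the chords $x=\pm2$ of $Z$, the terms $a_\pm$ vanish and the terms $b_\pm$ are affine. Thus $P$ is affine on these chords, and $Q$ is affine on the chords $y=\pm2$. With the vectors of Lemma 3.3, let
$$f=P\,d'+Q\,d''+u\,v .$$

Let $\lambda\in E$. As $|\lambda v|\le\lambda d'+\lambda d''$, we can write $\lambda v=\alpha+\beta$ with $|\alpha|\le\lambda d'$ and $|\beta|\le\lambda d''$. Hence $\lambda f$ is a nonnegative combination of $P\pm u$ and $Q\pm u$ of total weight $\lambda(d'+d'')$. So $f$ is $K$-$D$-convex with $K=18\max_{\lambda\in E}\lambda(d'+d'')$.

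Now let $g$ be $D$-convex with $\delta=\sup_Z\|g-f\|<\infty$. We use the following consequence of the monotonicity of slopes: if $\varphi$ is convex and $|\varphi|\le B$ on $[-R/2,R/2]$, then
$$|\varphi(2)-\varphi(-2)|\le\frac{8B}{R/2-2}\le\frac{32B}R.\tag{3}$$

Fix $\sigma\in\{-1,1\}$. On the chord $x=2\sigma$ we have $|u+\sigma y|\le2$, and both functionals $\lambda''\pm\mu$ annihilate $d''$. Hence the two functions
$$y\mapsto(\lambda''\pm\mu)\big(g(2\sigma,y)-P(2\sigma,y)d'+\sigma y\,v\big)$$
are convex and bounded by $K(\delta+1)$. Half their difference is $h(2\sigma,y)+\sigma y$, where $h=\mu g$. By (3),
$$\big|h(2\sigma,2)-h(2\sigma,-2)+4\sigma\big|\le K(\delta+1)/R.\tag{4}$$
On the chord $y=2\sigma$ we have $|u-\sigma x|\le2$. The same argument with $\lambda'\pm\mu$ gives
$$\big|h(2,2\sigma)-h(-2,2\sigma)-4\sigma\big|\le K(\delta+1)/R.\tag{5}$$

Consider $T=h(2,2)-h(2,-2)-h(-2,2)+h(-2,-2)$. By (4), $|T+8|\le2K(\delta+1)/R$. By (5), $|T-8|\le2K(\delta+1)/R$. Consequently $\delta+1\ge4R/K$, and the conclusion follows. □

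To combine these examples into a single function we need one more lemma.

**Lemma 3.5.** *Let $Z$ be compact and convex. Let $f:Z\to\mathbb R^p$ and $H:Z\to\mathbb R$ be continuous, with $H$ convex. Suppose that $f$ is $\varepsilon$-$D$-convex on every segment on which $H$ is affine. If $\varepsilon'>\varepsilon$, then $f+AHe$ is $\varepsilon'$-$D$-convex for all large $A$.*

**Proof.** The set of $(x,y,t,\lambda)\in Z^2\times[0,1]\times E$ with $\lambda\Delta f(x,y,t)\le-\varepsilon'$ is compact. At each of its points $x\ne y$, $0<t<1$, and $H$ is not affine on $[x,y]$. So $\Delta H$ has a positive lower bound on this set, while $\lambda\Delta f$ is bounded. Outside the set it suffices that $\Delta H\ge0$. □

**End of the proof of Theorem 2.1.** Suppose that (c) fails. We show that (b) fails.

Either $D$ is not polyhedral, or $n\ge2$ and Proposition 3.4 applies. We rescale the examples of Propositions 3.2 and 3.4 and regard them as constant in the remaining variables. In this way every closed ball $B_0\subset\mathbb R^n$ carries continuous $\frac14$-$D$-convex functions with $\rho(\cdot,B_0)$ arbitrarily large.

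The same is true, with $\frac12$ in place of $\frac14$, on every compact convex set $B$ with nonempty interior. Indeed, extend the example continuously from a ball $B_0\subset B$ of center $z$ and radius $r$, and apply Lemma 3.5 with $H=(\|x-z\|^2-r^2)_+$.

Let $q(x)=\|x\|^2+1/\operatorname{dist}(x,\mathbb R^n\setminus C)$, where the last term is omitted if $C=\mathbb R^n$. This function is strictly convex on $C$ and has compact sublevel sets. If $k<\infty$, then by [5, Example 2.7] some multiple $\psi$ of $\|\cdot\|^k$ satisfies $\Delta\psi(x,y,t)\ge t(1-t)\|x-y\|^k$. If $k=\infty$, put $\psi=0$.

We construct continuous $(1-2^{-j})$-$D$-convex functions $f_j$ on nonempty sets $Z_j=\{q\le c_j\}$, starting with $f_1=0$. Given $f_j$, take $z\in C\setminus Z_j$ and an affine function $a$ supporting $q$ at $z$. By strict convexity, the neighborhoods $B_j=\{q\le a+\eta\}$ of $z$ shrink to $\{z\}$ as $\eta\downarrow0$. Fix $\eta>0$ so small that $B_j$ is compact, $B_j\cap Z_j=\emptyset$, and $\psi$ oscillates by at most $1$ on $B_j$. Choose $c_{j+1}\ge c_j+1$ with $B_j\subset Z_{j+1}$.

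Let $w_j$ be a continuous $\frac12$-$D$-convex function on $B_j$ with $\rho(w_j,B_j)\ge j$. Let $F$ be continuous on $Z_{j+1}$, equal to $f_j$ on $Z_j$ and to $w_j$ on $B_j$. The convex function
$$H=\max\{c_j,\ q,\ a+\eta\}-c_j$$
vanishes on $Z_j$, is affine on $B_j$, and equals $q-c_j$ elsewhere. So a nondegenerate segment on which $H$ is affine lies in $Z_j$ or in $B_j$. By Lemma 3.5, $f_{j+1}=F+AHe$ is $(1-2^{-j-1})$-$D$-convex for large $A$. It extends $f_j$, and it differs from $w_j$ on $B_j$ by an affine function.

The $f_j$ define a continuous $1$-$D$-convex function $f$ on $C$. Then $f+\psi e\in\mathrm{ACo}(k,1,C)$, and $\rho(f+\psi e,B_j)\ge j-\|e\|$ for every $j$. Hence $\rho(f+\psi e,C)=\infty$. □

Unlike the counterexample in [3], these functions have finite-dimensional domain and range. Theorem 2.1 also shows a limit of linear scalarization. When (c) fails, all the functions $\lambda f$, $\lambda\in E$, can lie within a common bounded distance of convex functions while $\rho(f,C)=\infty$.

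**Example 3.6.** Stability fails, already in one variable, for matrix-convex functions with values in the symmetric $2\times2$ matrices. It also fails for the Lorentz cones $\{(t,z):\|z\|\le t\}$ in dimension $p\ge3$. For these cones, the $D$-convex functions are the pairs formed by a control function and a delta-convex mapping in the sense of Veselý and Zajíček [9].

**Example 3.7.** Consider four approximately convex real functions with $u_1+u_2=u_3+u_4$. They correspond to the cone $\{z\in\mathbb R^4_+:z_1+z_2=z_3+z_4\}$ in its three-dimensional span. On the line they can always be made convex by bounded corrections that preserve the relation. On the plane this is sometimes impossible.

## 4. Strong convexity of order $k$ and optimal rates

By Theorem 2.1(b), strong convexity alone does not restore stability. We now add a bound on $f$ and work away from the boundary. In this section $U$ is a nonempty bounded open convex set with $\overline U\subset C$, and
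$$2\le k\le\infty,\qquad\kappa=\min\{k,4\}.$$

**Theorem 4.1.** *For every $M>0$ there are $K,c>0$ such that the following holds whenever $0<\varepsilon\le1$, $f\in\mathrm{ACo}(k,\varepsilon,C)$ and $\|f\|\le M$ on $C$.*

(i) *If $f$ is measurable, some $D$-convex function $g$ on $U$ satisfies $\int_U\|f-g\|\le K\varepsilon^{2/\kappa}$.*

(ii) *If $f$ has an $M$-Lipschitz Jacobian, the same $g$ satisfies $\sup_U\|f-g\|\le K\varepsilon^{2/\kappa}$.*

(iii) *If $n=1$, then $\rho(f,U)\le K\varepsilon^{(\kappa+2)/(3\kappa)}$.*

*If $k<\infty$, the function $g$ in* (i) *and* (ii) *can be taken strongly $D$-convex of order $k$ on $U$ with constant $ce$.*

**Proof.** We may suppose that $\varepsilon$ is small, since otherwise $g=\|\cdot\|^2e$ works. Fix a basis $\lambda_1,\dots,\lambda_p\in E$ with $\lambda_1\in\operatorname{int}D^+$. By Lemma 2.2 we may change $f$ by at most $K\varepsilon$, and multiply $\varepsilon$ by a constant, so that every $\lambda_jf$ is convex. On a fixed compact convex neighborhood of $\overline U$ in $C$, the Lipschitz constant of $f$ and the mass of its distributional second derivative are then at most $K$.

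(i) and (ii). Let $\chi\ge0$ be an even smooth function of integral $1$, supported in the unit ball and positive on $\overline B(0,1/2)$. A subscript $\delta$ denotes convolution with $\delta^{-n}\chi(\cdot/\delta)$. We claim that, for small $\delta$, $x\in U$ and $\|v\|=1$,
$$\partial_v^2f_\delta(x)\ge_D\big(c\,\delta^{k-2}-K\varepsilon\delta^{-2}\big)e,\tag{6}$$
where the first term is omitted if $k=\infty$.

Given $\lambda\in E$, take a convex function $u$ with $|\lambda f-u|\le\gamma_n\varepsilon$. Then $\lambda\partial_v^2f_\delta\ge\partial_v^2u_\delta-K\varepsilon\delta^{-2}$, and $\partial_v^2u$ is a nonnegative measure. This proves (6) for $k=\infty$. For $k<\infty$, put $r=\delta/4$. Then
$$r^2\,(\partial_v^2u)\big(\overline B(x,2r)\big)\ge\int_{B(x,r)}\big(u(z+rv)-2u(z)+u(z-rv)\big)\,dz\ge\delta^n(c\,\delta^k-K\varepsilon).$$
The convolution kernel is at least $c\delta^{-n}$ on $\overline B(0,2r)$, so (6) follows.

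Now take $\delta=K_1\varepsilon^{1/\kappa}$, with $K_1$ a large constant, and define
$$g=f_\delta+\delta^2\|\cdot\|^2e.$$
If $k\le4$, the negative term in (6) is absorbed by the positive one. If $k\ge4$, it is absorbed by the added quadratic. In both cases $\partial_v^2g\ge_Dc\,\delta^{\kappa-2}e$ on $U$, so $g$ is $D$-convex.

Since $\chi$ is even, the bound on the second derivative of $f$ gives $\int_U\|f_\delta-f\|\le K\delta^2$. Under the hypothesis of (ii), Taylor's formula for the original function gives $\sup_U\|f_\delta-f\|\le K(\delta^2+\varepsilon)$. This proves both estimates.

Suppose that $k<\infty$, and let $\tau=\|x-y\|>0$ with $x,y\in U$. Convolution preserves the inequality in Definition 1.2, so $\Delta g(x,y,\frac12)\ge_D\frac18\tau^ke$ when $\tau^k\ge8\varepsilon$. Otherwise $\tau^{k-2}\le K\varepsilon^{1-2/k}\le K\delta^{\kappa-2}$, and the bound on $\partial_v^2g$ gives $\Delta g(x,y,\frac12)\ge_Dc\tau^ke$. Finally, $t\mapsto\lambda\Delta g(x,y,t)$ is concave and vanishes at $0$ and $1$. Hence
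$$\Delta g(x,y,t)\ge_D2\min\{t,1-t\}\,\Delta g(x,y,\tfrac12),$$
which proves the last assertion of the theorem.

(iii) Put $h=\varepsilon^{(\kappa+2)/(3\kappa)}\ge\varepsilon$ and $\varphi(t)=\lambda_1f(t)+t^2$. Starting at $t_0=\inf U$, choose successive nodes so that the largest gap between $\varphi$ and its chord on $[t_i,t_{i+1}]$ is exactly $h$. Stop when $U$ is covered. The lengths $l_i=t_{i+1}-t_i$ are at most $2\sqrt h$, so the nodes stay in the fixed neighborhood of $\overline U$. On each interval $\varphi'$ increases by at least $h/l_i$. Hence the process ends, and
$$\sum_i1/l_i\le K/h.\tag{7}$$

As $\Delta f+\varepsilon e\in D$ and $\lambda_1\in\operatorname{int}D^+$, we have $\|\Delta f\|\le K(\Delta\varphi+\varepsilon)$. So the piecewise affine interpolant of $f$ at the nodes is within $Kh$ of $f$. It is therefore enough to find a real function $\psi$ such that $|\psi|\le Kh$ and $[f+\psi e]_i\in D$ at the interior nodes, in the notation of (1).

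Suppose first that $k\ge4$. By (1), $[f]_i\ge_D-\varepsilon(1/l_{i-1}+1/l_i)e$. Take $\psi(t_0)=\psi'(t_0)=0$ and $\psi''=2\varepsilon/l_i^2$ on $(t_i,t_{i+1})$. Then $[\psi]_i=\varepsilon(1/l_{i-1}+1/l_i)$, and (7) gives $|\psi|\le K\varepsilon/h=Kh$.

Now let $k<4$. By (1) and the inequality $(a+b)^{k-1}\ge a^{k-1}+b^{k-1}$,
$$[f]_i\ge_D\sum_{j\in\{i-1,i\}}\Big(l_j^{k-1}-\frac\varepsilon{l_j}\Big)e.\tag{8}$$
Put $\ell=(2\varepsilon)^{1/k}$. Call an interval *short* if $l_j<\ell$, and *long* otherwise. By (7), the short intervals have total length at most $K\ell^2/h$. Define $w=2\varepsilon/l_j^2$ on each short interval and $w=-\ell^{k-2}$ on each long one. Let
$$\psi(t_0)=0,\qquad\psi'(t)=\max_{t_0\le s\le t}\int_s^tw .$$
The function $\psi'$ is Lipschitz. Almost everywhere $\psi''\ge w$, with equality where $\psi'>0$. Thus an adjacent short interval contributes at least $\varepsilon/l_j$ to $[\psi]_i$, and an adjacent long interval at least $-\ell^{k-2}l_j/2$. On a long interval, $l_j^{k-1}-\varepsilon/l_j\ge\ell^{k-2}l_j/2$. By (8), $[f+\psi e]_i\in D$.

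It remains to bound $\psi$. By (7), $0\le\psi'\le\int w_+\le K\varepsilon/h$. Also $\int_{\{\psi'>0\}}w\ge0$, because this integral is the final value of $\psi'$. So the part of $\{\psi'>0\}$ lying in long intervals has length at most $K\varepsilon/(h\ell^{k-2})\le K\ell^2/h$. We conclude that
$$0\le\psi\le K\,\frac\varepsilon h\,\frac{\ell^2}h\le Kh.\qquad\square$$

In particular, strong convexity of order $2$ restores a linear estimate in (i) and (ii), for every cone. The next result shows that the exponents cannot be improved for nonpolyhedral semialgebraic cones, such as those of Example 3.6.

**Theorem 4.2.** *Suppose that $D$ is semialgebraic and not polyhedral, and that $C$ is bounded. There are $M,c>0$ such that, for every small $\varepsilon>0$:*

(i) *Some $f\in\mathrm{ACo}(k,\varepsilon,C)$, with $\|f\|\le M$ and $M$-Lipschitz Jacobian, satisfies $\int_U\|f-g\|\ge c\,\varepsilon^{2/\kappa}$ for every $D$-convex function $g$ on $U$.*

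(ii) *Some $M$-Lipschitz $f\in\mathrm{ACo}(k,\varepsilon,C)$, with $\|f\|\le M$, satisfies $\rho(f,U)\ge c\,\varepsilon^{(\kappa+2)/(3\kappa)}$.*

**Proof.** We may assume that $0\in U$. The pairs $(\bar\lambda,d)\in E\times D$ satisfying (2) form a semialgebraic set, whose first projection is infinite by Lemma 3.1. An infinite semialgebraic set contains a regular smooth arc, and semialgebraic selections exist and are piecewise continuous (see [1]). So, after shortening the arc, there are a $C^2$ map $\zeta:[0,\frac12]\to E$ and a continuous map $d:[0,\frac12]\to D$ such that each pair $(\zeta(s),d(s))$ satisfies (2) and $\|\zeta(s)-\zeta(s')\|\ge c|s-s'|$.

For $\lambda\in E$, let $\zeta(s_\lambda)$ be a point of the arc nearest to $\lambda$. Then $\|\lambda-\zeta(s)\|\ge\frac12\|\zeta(s)-\zeta(s_\lambda)\|$, and therefore
$$\zeta(s)d(s)=0,\qquad\lambda d(s)\ge c\,(s-s_\lambda)^2.\tag{9}$$

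Let $0<\tau_0<1$. Put $\omega=\omega_0\tau_0^{\kappa/2-2}$ and $b=\omega^{-2/3}$, where $\omega_0\ge1$ is a large constant. We define $W:\mathbb R\to D$ in two ways.

* For (i), $W$ has period $1/\omega$. It equals $d(\omega s)$ on $[0,\frac1{2\omega}]$ and $e$ on $(\frac1{2\omega},\frac1\omega)$.
* For (ii), $W(s)=b^{-1}d(s/b)$ on $[0,b/2]$ and $W=e$ elsewhere.

In both cases, (9) shows that for each $\lambda\in E$ there is $\sigma\in\mathbb R$ with
$$\lambda W(s)\ge c\operatorname{dist}(\omega s-\sigma,\mathbb Z)^2\qquad\forall s\in\mathbb R.$$

Let $m$ be a probability measure on an interval of length $\tau$, with density at most $2/\tau$. The set where the distance above is smaller than $\min\{1,\omega\tau\}/24$ has $m$-measure at most $\frac12$. Hence there is $c_1>0$, independent of $\tau_0$ and $\lambda$, such that
$$\int\lambda W\,dm\ge c\min\{1,\omega^2\tau^2\}\ge2c_1\tau^{\kappa-2}\qquad\text{if }\tau_0\le\tau\le\operatorname{diam}C.\tag{10}$$
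Here we used $\omega^2\tau^2\ge\tau_0^{\kappa-4}\tau^2\ge\tau^{\kappa-2}$.

Put $\eta=c_1\tau_0^{\kappa-2}$, and define $F$ by $F''=W-\eta e$ and $F(0)=F'(0)=0$. If $\tau=|s-s'|>0$, then
$$\Delta F(s,s',t)=\tfrac12t(1-t)\tau^2\int F''\,dm,$$
where $m$ has a triangular density of height $2/\tau$ between $s$ and $s'$. We use (10) when $\tau\ge\tau_0$, and $F''\ge_D-\eta e$ when $\tau<\tau_0$. For all $\tau\le\operatorname{diam}C$ this gives
$$\Delta F(s,s',t)\ge_D\frac{c_1}2\big(t(1-t)\tau^\kappa-\tau_0^\kappa\big)e .$$
As $C$ is bounded and $2\le\kappa\le k$, there is a constant $A$ such that
$$f(x)=A\big(F(x_1)+(x_2^2+\dots+x_n^2)e\big)$$
belongs to $\mathrm{ACo}(k,\varepsilon,C)$ with $\varepsilon=Ac_1\tau_0^\kappa/2$. In case (i), $F''$ is bounded independently of $\tau_0$. In case (ii), the integral of $\|F''\|$ over a bounded interval is bounded independently of $\tau_0$. So $f$ has the stated bounds.

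For the lower estimates, observe that
$$\int\langle\partial_1^2\Phi,g\rangle\ge0\tag{11}$$
whenever $g$ is $D$-convex and $\Phi$ is a $C^2$ function with values in $D^+$ and compact support in the domain of $g$. This follows by passing to the limit in second differences. Fix a smooth function $\beta\ge0$, $\beta\not\equiv0$, with compact support in $(0,\frac12)$.

(i) Extend $\beta$ and $\beta\zeta$ with period $1$. Fix a smooth function $\phi\ge0$, $\phi\not\equiv0$, with compact support in $U$, and take $\Phi(x)=\phi(x)(\beta\zeta)(\omega x_1)$. Then $\|\partial_1^2\Phi\|\le K\omega^2$. If $\omega_0$ is large, $\int\phi(x)\beta(\omega x_1)\,dx\ge c$ for all $\omega\ge\omega_0$. By (9),
$$\int\langle\partial_1^2\Phi,f\rangle=-A\eta\int\phi(x)\beta(\omega x_1)\,dx\le-c\eta .$$
Together with (11), this yields
$$\int_U\|f-g\|\ge c\,\eta\,\omega^{-2}\ge c\,\tau_0^2\ge c\,\varepsilon^{2/\kappa}.$$

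(ii) We work on the first coordinate axis, whose segment $[0,b/2]$ lies in $U$ if $\omega_0$ is large. Take $\Phi(s)=(\beta\zeta)(s/b)$ on this segment and $\Phi=0$ elsewhere. Then $\int\|\Phi''\|\le K/b$ and $\int\langle\Phi'',f\rangle\le-c\eta b$. By (11) in one variable,
$$\sup_U\|f-g\|\ge c\,\eta\,b^2\ge c\,\tau_0^{(\kappa+2)/3}\ge c\,\varepsilon^{(\kappa+2)/(3\kappa)}.\qquad\square$$

A lower bound in the mean is also a lower bound in the uniform norm, up to a constant. So all three exponents in Theorem 4.1 are optimal for these cones. The order $k=4$ is critical: below it strong convexity improves each of the three rates, and from it on the rates are those of plain approximate $D$-convexity. Nothing similar happens for real functions, where Theorem 1.1 gives a linear rate for every $k$.

**Remark 4.3.** Two quantitative questions are not settled here. The first is the optimal uniform exponent for nonsmooth functions when $n\ge2$. Taking $\delta=\varepsilon^{1/3}$ and $g=f_\delta+K\varepsilon\delta^{-2}\|\cdot\|^2e$ in (6) gives $\rho(f,U)\le K\varepsilon^{1/3}$ under the general hypotheses of Theorem 4.1. Thus, for $k\ge4$ and the cones of Theorem 4.2, this exponent lies in $[\frac13,\frac12]$. The second is to find the optimal rates for polyhedral cones that are not simplicial, again when $n\ge2$.
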